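# The Complexity of Inducing Monotone Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree for a monotone classification problem is usually required to be monotone on the whole input space. We show that this requirement changes the complexity of tree induction. Ordinary trees can be learned from random examples in quasi-polynomial time, and in polynomial time if their rank is bounded. In contrast, learning a monotone tree of rank 4 by a monotone tree of any size is NP-hard, even to accuracy 51%. For $N$ leaves and attributes it takes time $2^{2^{\Omega(\sqrt{\log N})}}$ under the randomized exponential time hypothesis. For an explicitly given dataset, it is NP-hard to tell whether a monotone tree needs at most $N$ leaves or $N^{\Omega(\log N)}$ leaves. We also give a polynomial-time algorithm that comes within a polynomial of the least possible depth, up to logarithmic factors.

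## 1 Introduction

In a monotone classification problem the attributes and the classes are ordered, and raising an attribute may never lower the class. Makino *et al.* [18], for two classes, and Potharst, Bioch and Petter [22], for $k$ classes, gave algorithms that turn any monotone dataset into a decision tree with this property. The theorems of [22] establish correctness. Its experiments ask how many leaves the trees have, how deep they are, and how well they classify new examples. In this paper we study which guarantees an efficient algorithm can give on these three points.

As an example, suppose that a committee has made the four decisions of Table 1. The smallest tree for these data has two leaves, and accepts exactly the applicants who have no referral. The committee could not defend such a rule. A monotone tree for the same data needs six leaves, because its rules for accepting and rejecting must also be compatible on applicants that have never been seen.

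| *referral* | *maths* | *physics* | *essay* | *interview* | *decision* |
|---|---|---|---|---|---|
| 0 | 1 | 1 | 0 | 0 | accept |
| 0 | 0 | 0 | 1 | 1 | accept |
| 1 | 0 | 1 | 0 | 1 | reject |
| 1 | 1 | 0 | 1 | 0 | reject |

Table 1: The admissions dataset

For ordinary trees, induction is hard when the output must be nearly as small as possible [16]. If larger outputs are allowed, the algorithm of Ehrenfeucht and Haussler [14] learns a tree with $s$ leaves on $n$ attributes in time $n^{O(\log s)}$, under any distribution. Conditional superpolynomial lower bounds for this problem were proved by Alekhnovich *et al.* [1], Koch *et al.* [17] and Vardi [25], and for monotone targets by Bshouty [9]. All of these allow an arbitrary tree as output, so none of them can exceed the bound of [14]. Cavalar *et al.* [10] do require a monotone output. They obtain the bound $n^{\Omega(\log n)}$ for learning monotone formulas by monotone circuits.

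Our main result is that the Ehrenfeucht–Haussler theorem has no monotone counterpart: under standard assumptions, monotone trees cannot be learned by monotone trees in quasi-polynomial time. The hard targets are easy in two other senses. They can be learned in polynomial time by a tree that need not be monotone, and also by a monotone rule that need not be a tree.

The paper is organized as follows. Section 2 gives the definitions and treats the two easy problems. Section 3 proves the main result (Theorem 1). It also shows that the least number of leaves for a given dataset cannot be approximated within any polynomial (Theorem 2). Section 4 gives an algorithm with a guarantee on the depth, for $k$ classes and arbitrary ordered attributes (Theorem 3). Section 5 concludes.

## 2 Monotone Classification

### 2.1 Monotone Datasets and Trees

We use the terminology of [22]. The input space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ is a product of linearly ordered sets, ordered coordinatewise. The classes are $0,\dots,k-1$. A *dataset* $\mathcal D=(D,\lambda)$ is a finite set $D\subset\mathcal X$ with a class labeling $\lambda$. It is *monotone* if $x\le y$ implies $\lambda(x)\le\lambda(y)$ for $x,y\in D$. We write $\uparrow\! P$ for the set of points that are greater than or equal to some element of $P$. Logarithms are to base 2, except for $\ln$.

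Trees are binary. Each internal node splits its region into two nonempty parts by a test $X_i\le c$ with $c\in\mathcal X_i$. A tree $\mathcal T$ is *monotone* if its classification rule $\lambda_{\mathcal T}$ is monotone on all of $\mathcal X$. It is *consistent* with $\mathcal D$ if $\lambda_{\mathcal T}$ extends $\lambda$.

Until Section 4 we take $\mathcal X=\{0,1\}^n$ and $k=2$. In this case the binary and the $n$-ary trees of [22] coincide, so our lower bounds apply to both. We need the familiar monotonicity test, see [21].

**Lemma 1** *A tree is monotone if and only if, for every leaf of class 1 and every leaf of class 0, some attribute is answered 1 on the path to the first and 0 on the path to the second.*

**Proof:** Let $a$ be the least element of the first leaf and $b$ the greatest element of the second. The two leaves contain a pair that violates monotonicity exactly when $a\le b$. The stated condition says that $a\not\le b$. □

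### 2.2 Learning from Examples

The *rank* of a leaf is 0. A tree whose two subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and $r_0+1$ otherwise. A tree with $s$ leaves has rank at most $\log s$. Trees of rank $r$ can be learned by trees of rank $r$, to any fixed accuracy, in time $n^{O(r)}$ [14].

**Definition 1** Fix $\gamma>0$. A *monotone tree learner with time $\tau(N)$* is a randomized algorithm with the following property. Let $f$ be the rule of a monotone tree of rank at most 4, with at most $N$ leaves and at most $N$ attributes. Let $\mu$ be any distribution on the input space. Given $N$ and independent examples $(x,f(x))$ with $x\sim\mu$, the algorithm stops within time $\tau(N)$. With probability at least $2/3$ it outputs a monotone tree $\mathcal T$ whose *accuracy* $\Pr_{x\sim\mu}[\lambda_{\mathcal T}(x)=f(x)]$ is at least $\frac12+\gamma$.

If the output tree need not be monotone, polynomial time suffices by [14]. The same is true if the output may be a monotone list of rules, in the style of Ben-David *et al.* [4]. The following lemma shows this by adapting the greedy method of Rivest [24].

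**Lemma 2** *Let a dataset with $m$ examples be consistent with a monotone tree of rank at most $r$, where $r\ge1$. In time polynomial in $m$ and $(2n+1)^r$ one can find a set $P$ of at most $(2n+1)^r$ points such that $\uparrow\! P$ contains all examples of class 1 and none of class 0.*

**Proof:** Start with $R=D$ and $P=\emptyset$. Search for a conjunction of at most $r$ literals that selects a nonempty set $R'\subset R$ of one of two kinds:

(a) all examples in $R'$ have class 0;

(b) all examples in $R'$ have class 1, and their coordinatewise minimum $a$ satisfies $a\not\le y$ for every $y\in D$ of class 0.

Remove $R'$ from $R$, and in case (b) add $a$ to $P$. Repeat until $R$ is empty. No conjunction is used twice, so it remains to show that the search succeeds.

Delete from the monotone tree all branches that $R$ does not reach, and contract the nodes left with one child. This does not increase the rank, so the new tree has a leaf at depth at most $r$ [6]. The tests on its path select a set $R'$ that lies in one leaf of the original tree. If that leaf has class 0, we have (a). Otherwise the minimum of $R'$ lies in the same leaf and has class 1, so monotonicity gives (b). □

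By Occam's razor [8], for $r=4$ this learns a monotone rule with error at most $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.

## 3 Induction of Monotone Decision Trees: Lower Bounds

By Lemma 1, the paths of a positive and a negative example must have a tested attribute in common. We will build examples for which agreeing on such an attribute amounts to satisfying a constraint of a Label Cover game. A tree with few leaves can try only a few ways of doing so.

### 3.1 Games

**Definition 2** A *game* $G$ consists of a bipartite multigraph with sides $U$ and $V$, positive rational edge weights with sum 1, a finite set $\Sigma$ of *symbols*, and a relation $R_e\subset\Sigma\times\Sigma$ for each edge $e$. An assignment $\sigma:U\cup V\to\Sigma$ *satisfies* $e=(u,v)$ if $(\sigma(u),\sigma(v))\in R_e$. The *value* $\mathrm{val}(G)$ is the largest total weight of edges satisfied by one assignment.

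We use two published results.

**Fact 1** (Dinur and Steurer [13, Corollary 1.4]) *For every constant $c>0$ it is NP-hard to decide whether a game of size $\nu$, with at most $\nu$ symbols, has value 1 or value at most $(\log\nu)^{-c}$.*

**Fact 2** (the PCP theorem [2] with parallel repetition [23]) *Given a 3-CNF formula on $b\ge2$ variables and an integer $q\ge1$, one can construct in time $b^{O(q)}$ a game that has value 1 if the formula is satisfiable, and value at most $2^{-q}$ otherwise.*

Our construction needs a graph without 4-cycles. Dinitz *et al.* [12] obtain games of large girth by random sampling. We also need large degrees, so we use points and lines instead.

**Lemma 3** *Let $G$ be a game with $|U|,|V|,|\Sigma|\le\nu$, where $\nu\ge2$. In time polynomial in $\nu$ and the size of $G$ one can construct a game $G'$ with the same symbols such that*

(i) *$G'$ has no isolated vertices, no parallel edges and no 4-cycles, and it has at most $2\nu^{12}$ vertices on each side;*

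(ii) *each edge at a vertex carries at most a fraction $\nu^{-5}$ of the total weight at that vertex;*

(iii) *$\mathrm{val}(G')\le\mathrm{val}(G)+2/\nu$, and $\mathrm{val}(G')=1$ if $\mathrm{val}(G)=1$.*

**Proof:** Delete isolated vertices. Merge parallel edges by adding their weights and intersecting their relations. This does not raise the value, and it preserves the value 1.

Put $\ell=\nu^5$ and take a prime $p$ with $\nu^6\le p\le2\nu^6$. Choose pairwise disjoint $\ell$-element sets $I_u\subset\mathbb F_p$ for $u\in U$, and likewise pairwise disjoint $\ell$-element sets $I_v$ for $v\in V$. The *copies* of $u$ are the points $(a,b)\in I_u\times\mathbb F_p$. The copies of $v$ are the lines $(c,d)\in I_v\times\mathbb F_p$.

For each edge $e=(u,v)$, join a copy of $u$ to a copy of $v$ whenever $b=ac+d$. This gives an $\ell$-regular graph with $\ell^2p$ edges. Give these edges the relation $R_e$, and divide the weight of $e$ equally among them. Part (ii) follows at once. Part (i) holds because two points lie on at most one line.

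Part (iii). If an assignment satisfies all edges of $G$, we give each copy the symbol of its original, and all edges of $G'$ are satisfied.

For the inequality, let $M$ be the incidence matrix of all $p^2$ points and all $p^2$ lines $(c,d)$. Its row and column sums are $p$, and
$$MM^{\mathsf T}=pI_{p^2}+J_{p^2}-I_p\otimes J_p,$$
where $I_h$ and $J_h$ are the identity and all-ones matrices of order $h$. So $M$ has norm at most $\sqrt p$ on the vectors orthogonal to the all-ones vector. Hence a set $X$ of points and a set $Y$ of lines have at most $|X||Y|/p+\sqrt{p|X||Y|}$ incidences.

Now take an assignment for $G'$. Let $\phi_u(\alpha)$ be the fraction of the $\ell p$ copies of $u$ that receive $\alpha$, and define $\phi_v$ likewise. Among the edges that replace $e=(u,v)$, the satisfied fraction is at most
$$\sum_{(\alpha,\beta)\in R_e}\phi_u(\alpha)\phi_v(\beta)+\frac{\sqrt p}{\ell}\sum_{\alpha,\beta}\sqrt{\phi_u(\alpha)\phi_v(\beta)}.$$
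The second term is at most $|\Sigma|\sqrt p/\ell\le2/\nu$. The weighted average of the first term over $e$ is the expected weight satisfied by a random assignment for $G$, so it is at most $\mathrm{val}(G)$. □

If some relation of $G'$ is empty, the value is visibly less than 1 and the instance is already decided. We exclude this case. A game that satisfies (i) and (ii) and has no empty relation will be called *prepared*. We write $\Gamma(v)$ for the set of neighbours of $v$. By (ii) it has at least two elements.

### 3.2 The Dataset of a Game

Let $G$ be a prepared game. We introduce two kinds of attributes:

- an *address attribute* $A_u$ for each $u\in U$;
- an *edge attribute* $W_{e,\alpha,\beta,i,j}$ for each edge $e$, each $(\alpha,\beta)\in R_e$ and all $i,j\in\{0,1\}$.

Thus each admissible pair of symbols on an edge has its own $2\times2$ array, with rows $i$ and columns $j$. A *pattern* is a function $\Sigma\to\{0,1\}$.

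**Definition 3** For $u\in U$ and a pattern $\xi$, the example $x(u,\xi)$ has class 1. Its only address attribute equal to 1 is $A_u$, and
$$W_{e,\alpha,\beta,i,j}=1\iff u\in e\text{ and }i=\xi(\alpha).$$
For $v\in V$ and a pattern $\eta$, the example $y(v,\eta)$ has class 0. It has $A_u=1$ exactly for $u\in\Gamma(v)$, and
$$W_{e,\alpha,\beta,i,j}=0\iff v\in e\text{ and }j=\eta(\beta).$$

A positive example has a row of ones in each array at its vertex, and a negative example has a column of zeros. The last four attributes of Table 1 form one such array.

These examples form a monotone dataset. Indeed, if $u\notin\Gamma(v)$, then $A_u$ shows that $x(u,\xi)\not\le y(v,\eta)$. If $e=(u,v)$ is an edge, then $W_{e,\alpha,\beta,\xi(\alpha),\eta(\beta)}$ shows the same, for any $(\alpha,\beta)\in R_e$.

**Lemma 4** *If $\mathrm{val}(G)=1$, then all examples of Definition 3 are classified correctly by a monotone tree of rank at most 4 with $O((|U|+|V|)^4)$ leaves.*

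**Proof:** Let $\sigma$ satisfy all edges. For $e=(u,v)$ abbreviate $W_{e,\sigma(u),\sigma(v),i,j}$ to $W_{e,i,j}$, and define the monotone functions
$$g_u=\bigvee_{i}\ \bigwedge_{e\ni u}\ \bigwedge_j W_{e,i,j},\qquad g_v=\bigwedge_{j}\ \bigvee_{e\ni v}\ \bigvee_i W_{e,i,j}.$$
An array with a row of ones has a one in each column. Therefore
$$g_u\le g_v\quad\text{for every edge }(u,v).\tag{1}$$
For an input $z$ let $Z=\{u:A_u(z)=1\}$, and put
$$f(z)=\begin{cases}0&\text{if }Z=\emptyset,\\ g_u(z)&\text{if }Z=\{u\},\\ g_v(z)&\text{if }|Z|\ge2\text{ and }Z\subset\Gamma(v),\\ 1&\text{otherwise.}\end{cases}$$
In the third case $v$ is unique, because there are no 4-cycles.

a) The function $f$ is monotone. Raising an edge attribute cannot lower it. Suppose an address attribute is raised, so that $Z$ grows to $Z'$. We may assume that $Z\neq\emptyset$ and that $Z'\subset\Gamma(v)$ for some $v$, since otherwise the old value is 0 or the new value is 1. If $|Z|\ge2$, the value is unchanged. If $Z=\{u\}$, then (1) applies.

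b) The function $f$ classifies the examples correctly. The choice $i=\xi(\sigma(u))$ gives $g_u(x(u,\xi))=1$. The choice $j=\eta(\sigma(v))$ gives $g_v(y(v,\eta))=0$.

c) It remains to describe the tree. Put $h=|U|+|V|$. Testing the two conjunctions of $g_u$ in turn gives a tree of rank at most 2 with $O(h^2)$ leaves. The same holds for the two disjunctions of $g_v$.

To compute $f$, scan the address attributes until a first one is found, and continue until a second one is found. If there are fewer than two ones, output 0 or evaluate $g_u$. If the two vertices found have no common neighbour, output 1. Otherwise let $v$ be that neighbour. Scan the remaining address attributes outside $\Gamma(v)$, output 1 as soon as one of them equals 1, and evaluate $g_v$ if none does.

Only leaves branch off the last scan, so this part has rank at most 2. Each of the first two scans adds at most 1 to the rank. The number of leaves is $O(h^4)$. □

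### 3.3 Classifying New Examples

Let $\mu_G$ be the following distribution on labeled examples. Choose an edge $(u,v)$ according to its weight, and choose patterns $\xi,\eta$ uniformly. Output $x(u,\xi)$ or $y(v,\eta)$, each with probability $\frac12$.

**Lemma 5** *Under $\mu_G$, a monotone tree with $S$ leaves has accuracy at most*
$$\tfrac12+\tfrac12\sqrt{\mathrm{val}(G)}\,\log S.$$

**Proof:** Choose independent uniform patterns $\xi_u$ and $\eta_v$ for all vertices. Let $L_u$ be the set of symbols $\alpha$ such that the path of $x(u,\xi_u)$ tests some $W_{e,\alpha,\beta,i,j}$ with $u\in e$. Let $L_v$ be the set of symbols $\beta$ such that the path of $y(v,\eta_v)$ tests some $W_{e,\alpha,\beta,i,j}$ with $v\in e$.

Fix $u$. Each test of the kind just described reveals exactly the bit $\xi_u(\alpha)$. The answers to all other tests do not depend on $\xi_u$. So a leaf that can be reached determines $L_u$, and it is reached with probability $2^{-|L_u|}$. Hence $\mathbb E|L_u|$ is the entropy of the leaf reached. The same argument applies to $v$, and we obtain
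$$\mathbb E|L_u|\le\log S,\qquad \mathbb E|L_v|\le\log S.\tag{2}$$

Next choose an edge $e=(u,v)$ according to its weight, independently of the patterns. Let $C$ be the event that both $x(u,\xi_u)$ and $y(v,\eta_v)$ are classified correctly. If the accuracy is $\frac12+\delta$, then $\Pr[C]\ge2\delta$.

Suppose $C$ occurs. By Lemma 1, some attribute is answered 1 on the first path and 0 on the second. It is not an address attribute, since $u\in\Gamma(v)$. So it is an edge attribute whose edge contains both $u$ and $v$, and this edge is $e$. It follows that
$$R_e\cap(L_u\times L_v)\ne\emptyset.\tag{3}$$

Give each vertex an independent uniform symbol from its list, or an arbitrary symbol if the list is empty. This assignment is independent of $e$. Put $Q=|L_u||L_v|$, and read $\mathbf 1_C/Q$ as 0 outside $C$. By (3), $\mathrm{val}(G)\ge\mathbb E[\mathbf 1_C/Q]$. Given $e$, the two lists are independent, so (2) gives $\mathbb E Q\le(\log S)^2$. The Cauchy–Schwarz inequality now yields
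$$\Pr[C]^2\le\mathbb E[\mathbf 1_C/Q]\cdot\mathbb E Q\le\mathrm{val}(G)(\log S)^2.\qquad\square$$

We can now prove the main theorem. The *randomized exponential time hypothesis* implies that no bounded-error algorithm decides 3-SAT on $b$ variables in time $2^{o(b)}$.

**Theorem 1** *There is a constant $c>0$ such that the following holds for every fixed $\gamma>0$. Suppose that a monotone tree learner with time $\tau(N)$ exists.*

(i) *If $\tau(N)=N^{O(1)}$, then $\mathrm{NP}=\mathrm{RP}$.*

(ii) *If $\tau(N)=2^{(\log N)^{O(1)}}$, then every problem in NP has a bounded-error algorithm that runs in quasi-polynomial time.*

(iii) *If $\tau(N)\le2^{2^{c\sqrt{\log N}}}$ for large $N$, then the randomized exponential time hypothesis is false.*

**Proof:** In each part we replace $\tau$ by an explicit upper bound of the stated form. Start from a game of size at most $\nu$, and let $G$ be the prepared game given by Lemma 3. Choose $N=\nu^{O(1)}$ at least as large as the number of attributes and the bound on the number of leaves in Lemma 4.

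Run the learner for $\tau(N)$ steps on examples drawn from $\mu_G$. Check by Lemma 1 that the output is a monotone tree. Estimate its accuracy from $O(\gamma^{-2})$ fresh examples, so that the error is less than $\gamma/4$ with probability at least $0.99$. Accept if the check succeeds and the estimate exceeds $\frac12+\frac\gamma2$. All this takes time polynomial in $N$ and $\tau(N)$.

If $\mathrm{val}(G)=1$, then by Lemma 4 the examples meet the conditions of Definition 1. We then accept with probability at least $0.65$.

Any tree that is output has at most $\tau(N)$ leaves. So by Lemma 5 we accept with probability at most $0.01$ whenever
$$\sqrt{\mathrm{val}(G)}\,\log\tau(N)\le\gamma/2.\tag{4}$$
It remains to arrange that (4) holds for all large no-instances.

Parts (i) and (ii). Suppose $\log\tau(N)=O((\log N)^K)$, and apply Fact 1 with exponent $2K+1$. For a no-instance we have $\mathrm{val}(G)\le(\log\nu)^{-2K-1}+2/\nu$, so the left side of (4) tends to 0. This proves (ii). In case (i) we get $\mathrm{NP}\subset\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

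Part (iii). Apply Fact 2 with $q=\lceil2\log b\rceil$, and take $\nu=b^{O(q)}$ with $\nu\ge b^2$. Then $\log N\le K(\log b)^2$ for an absolute constant $K$. With $c=1/(2\sqrt K)$ we have $\log\tau(N)\le\sqrt b$. An unsatisfiable formula gives $\mathrm{val}(G)\le3/b^2$, so (4) holds for large $b$. Thus 3-SAT is decided in time $2^{O(\sqrt b)}$. □

**Remark 3.1** The bound in (iii) is limited by the known hardness of games. The projection games conjecture [19] implies Fact 1 with $\nu^{-c}$ in place of $(\log\nu)^{-c}$, for some $c>0$. Under that conjecture the same proof extends (iii) to time $2^{N^\varepsilon}$ for some $\varepsilon>0$. Exhaustive search over all trees with $N$ leaves takes time $2^{O(N\log N)}$.

### 3.4 Fitting a Given Dataset

The distribution $\mu_G$ ranges over exponentially many examples. The algorithms of [18, 22] receive an explicit dataset, so we now keep only polynomially many of them.

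A set $\mathcal P$ of patterns is *$t$-universal* if every assignment of bits to at most $t$ symbols extends to a member of $\mathcal P$. For $|\Sigma|\le\nu$ and $t=O(\log\nu)$, such a set can be constructed in time polynomial in $\nu$ [20]. Let $\mathcal D(G,\mathcal P)$ consist of all $x(u,\xi)$ and $y(v,\eta)$ with $\xi,\eta\in\mathcal P$.

The proof of the next lemma walks down the tree with a bias towards one answer, as in the asymmetric Prover–Delayer game of Beyersdorff *et al.* [5].

**Lemma 6** *Let $G$ be prepared, let $\mathcal P$ be $t$-universal, and put $B=\nu^2$. If a monotone tree with $S<B^t$ leaves is consistent with $\mathcal D(G,\mathcal P)$, then*
$$t^2\,\mathrm{val}(G)\ge1-\frac{2t\ln B}{B}.$$

**Proof:** For each $u\in U$ we walk from the root to a leaf, and fix some bits of a pattern $\xi$ on the way. Address attributes, and attributes of edges not containing $u$, have the same value in all examples $x(u,\cdot)$. We answer them with that value. For a test of $W_{e,\alpha,\beta,i,j}$ with $u\in e$ there are three cases.

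1) The bit $\xi(\alpha)$ has been fixed. We answer 1 if $i=\xi(\alpha)$, and 0 otherwise.

2) The bit has not been fixed, and the branch for the answer 0 holds at most a fraction $1/B$ of the leaves below the current node. We answer 0 and fix $\xi(\alpha)=1-i$.

3) Otherwise we answer 1, fix nothing, and *mark* the edge $e$.

Let $L_u$ be the set of symbols whose bits are fixed at the end. Case 2 divides the number of remaining leaves by at least $B$, so $|L_u|<t$. Case 3 multiplies that number by less than $1-1/B$, so at most $B\ln S\le Bt\ln B$ edges are marked.

Extend the fixed bits to a pattern $\xi\in\mathcal P$. Every attribute that we answered 0 is 0 in $x(u,\xi)$. Hence the greatest element of the leaf reached is at least $x(u,\xi)$. By monotonicity and consistency, the leaf has class 1.

For each $v\in V$ we perform the dual walk. It uses the examples $y(v,\cdot)$, the bits $\eta(\beta)$ and the column index $j$, and it exchanges the answers 0 and 1 in the three cases. It reaches a leaf of class 0, produces a list $L_v$ of fewer than $t$ symbols, and marks at most $Bt\ln B$ edges.

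By Lemma 3(ii), an edge carries at most a fraction $1/B^2$ of the weight at either endpoint. So all marked edges together have weight at most $2t\ln B/B$.

Let $e=(u,v)$ be unmarked. By Lemma 1, some attribute is answered 1 in the walk for $u$ and 0 in the walk for $v$. The first walk answers 1 only for $A_u$ and for attributes of edges at $u$. The second answers 0 only for address attributes outside $\Gamma(v)$ and for attributes of edges at $v$. So the attribute is some $W_{e,\alpha,\beta,i,j}$. Since $e$ is unmarked, both answers were given under case 1. Thus $\alpha\in L_u$ and $\beta\in L_v$, and $(\alpha,\beta)\in R_e$.

A random assignment from the lists therefore satisfies each unmarked edge with probability at least $1/t^2$. □

**Theorem 2** *There is a constant $c>0$ for which the following problem is NP-hard. Given $N$ in unary and a monotone two-class dataset with at most $N$ examples and $N$ Boolean attributes, distinguish between these cases:*

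(i) *some consistent monotone tree has rank at most 4 and at most $N$ leaves;*

(ii) *every consistent monotone tree has at least $N^{c\log N}$ leaves.*

**Proof:** Apply Fact 1 with exponent 3, and then Lemma 3, to obtain a prepared game $G$. Put $t=\lceil\log\nu\rceil$, construct a $t$-universal set $\mathcal P$, and output $\mathcal D(G,\mathcal P)$ with a sufficiently large $N=\nu^{O(1)}$.

For a yes-instance, Lemma 4 gives (i). For a no-instance,
$$t^2\,\mathrm{val}(G)\le t^2\big((\log\nu)^{-3}+2/\nu\big),$$
which tends to 0. The right side in Lemma 6 tends to 1. So for large $\nu$ every consistent monotone tree has at least $\nu^{2t}=N^{\Omega(\log N)}$ leaves. □

**Remark 3.2** Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a consistent monotone tree in time polynomial in the size of the dataset plus the size of the smallest such tree. Running it with a time limit would decide the problem of Theorem 2. Atserias and Müller [3] proved a statement of the same form for resolution proofs.

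The global algorithms of [22] add at most two corner elements to the dataset per node. With a polynomial-time splitting rule they therefore run in time polynomial in their input and output. So, unless $\mathrm P=\mathrm{NP}$, no such rule keeps their trees within a polynomial of the optimum.

## 4 Induction of Monotone Decision Trees: An Algorithm for Depth

In this section we allow $k\ge2$ classes and arbitrary linearly ordered attributes, and we measure a tree by its depth. We will choose a few tests for each example, and then complete these choices to a shallow monotone tree.

### 4.1 Completion

Let $J$ be a finite set and $w\ge1$ an integer. Let $\mathcal A$ be a family of subsets of $J$, each of size at most $w$. For a probability distribution on $\mathcal A$, the *load* $p_j$ is the probability that the random set contains $j$.

**Definition 4** For $z\in\{0,1\}^J$, put $g_{\mathcal A}(z)=1$ if some distribution on $\mathcal A$ has $p_j<1/w$ for all $j$ with $z_j=0$. Otherwise put $g_{\mathcal A}(z)=0$.

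The next proof counts tight constraints, as one does for fractional covers of hypergraphs [15]. It ends with the certificate argument of Blum and Impagliazzo [7].

**Lemma 7** *The function $g_{\mathcal A}$ has the following properties.*

(i) *It is monotone in $z$, and it does not decrease when $\mathcal A$ is enlarged.*

(ii) *It equals 1 if $z$ is 1 throughout some member of $\mathcal A$. It equals 0 if $z$ is 0 throughout some set of size at most $w$ that meets every member of $\mathcal A$.*

(iii) *It has a decision tree of depth at most $w^4$. The test or class at any node can be computed in polynomial time from the path to that node.*

**Proof:** If $\mathcal A$ is empty, then $g_{\mathcal A}=0$ and all parts hold. Assume it is not empty. Part (i) is immediate from the definition.

Part (ii). For the first statement, put all probability on the member in question. For the second, the loads on the given set sum to at least 1 under every distribution. So one of them is at least $1/w$.

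Part (iii). We first show that the value at any $z$ is forced by at most $w^2$ coordinates, which we call a *certificate*. Note that the loads always sum to at most $w$.

If $g_{\mathcal A}(z)=1$, take a distribution as in Definition 4. The set $\{j:p_j\ge1/w\}$ consists of ones of $z$ and has at most $w^2$ elements. The same distribution works for every input that is 1 on this set.

If $g_{\mathcal A}(z)=0$, choose a distribution that minimizes the largest load $\theta$ on the zeros of $z$. Then $\theta\ge1/w$. So the set $H$ of zeros of $z$ with load exactly $\theta$ has at most $w^2$ elements. Suppose another distribution had all its loads on $H$ below $1/w$. Mixing a small amount of it into the first would lower $\theta$, which is impossible. Hence $g_{\mathcal A}=0$ on every input that is 0 on $H$.

The value and the certificates can be found by linear programming. The tree now works in rounds. Let $z^0$ and $z^1$ be obtained from the answers so far by setting all untested coordinates to 0 and to 1 respectively. If $g_{\mathcal A}(z^0)=g_{\mathcal A}(z^1)$, form a leaf with this class. Otherwise test the untested coordinates of a certificate for $z^1$.

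Suppose round $r$ is begun. The current $z^0$ has value 0, with a certificate $H$ as above. On input $z^0$ the tree performs the same first $r$ rounds. The certificate used in each of these rounds meets $H$, since otherwise some input would have both values. It also contains no coordinate already answered 0. So each round tests a new element of $H$, and $r\le w^2$. A round makes at most $w^2$ tests. □

### 4.2 The Algorithm

Let $\mathcal D=(D,\lambda)$ be a monotone dataset with $m$ examples, not all of the same class. Let $c_{i,0}<\dots<c_{i,m_i}$ be the values that attribute $i$ takes in $D$. For $1\le r\le m_i$ and $x\in\mathcal X$, put $z_{i,r}(x)=1$ if $x_i>c_{i,r-1}$, and $z_{i,r}(x)=0$ otherwise. Let $J$ be the set of these pairs $(i,r)$. The map $z:\mathcal X\to\{0,1\}^J$ is monotone, and each coordinate is a single test. We say that $j\in J$ *separates* $x$ from $y$ if $z_j(x)=1$ and $z_j(y)=0$.

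**Definition 5** A *separating system of width $w$* gives each $x\in D$ a set $K_x\subset J$ of size at most $w$, such that whenever $\lambda(x)>\lambda(y)$ some $j\in K_x\cap K_y$ separates $x$ from $y$.

Such systems resemble the 2-hop labels of Cohen *et al.* [11].

**Lemma 8** *If a monotone tree of depth $d$ is consistent with $\mathcal D$, then*

(i) *a separating system of width $d\lceil\log m\rceil$ exists;*

(ii) *a separating system of width $O(d\log^2m)$ can be found from $\mathcal D$ in expected polynomial time.*

**Proof:** Part (i). Let $\lambda(x)>\lambda(y)$. We claim that for some $i$ the path of $x$ contains an answer $X_i>c$, and the path of $y$ an answer $X_i\le c'$, with $c'\le c$.

Suppose not. Let $a_i$ be the minimum of $x_i$ and all upper bounds on $X_i$ along the path of $y$, and let $b_i=\max(a_i,y_i)$. Then $a$ lies in the leaf of $x$, $b$ lies in the leaf of $y$, and $a\le b$. This contradicts monotonicity, and the claim follows.

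Replace each threshold on attribute $i$ by the number of values $c_{i,\cdot}$ that do not exceed it. Then $c'$ and $c$ become integers $1\le r'\le r\le m_i$. Every $(i,r'')$ with $r'\le r''\le r$ separates $x$ from $y$.

Choose $r''$ in this interval divisible by the largest possible power $2^h$. Then $h<\lceil\log m\rceil$, and $r''$ is the only multiple of $2^h$ in the interval. So it is obtained both by rounding $r$ down and by rounding $r'$ up to a multiple of $2^h$.

It therefore suffices to define $K_x$ as follows. For each test on the path of $x$ and each $h<\lceil\log m\rceil$, round the threshold to a multiple of $2^h$. Round down if the answer is $>$, and up if it is $\le$. Keep the resulting pairs that belong to $J$.

Part (ii). Minimize $\omega$ over $q_{x,j}\ge0$, subject to
$$\sum_jq_{x,j}\le\omega\quad(x\in D),\qquad\sum_{j\text{ separates }x\text{ from }y}\min(q_{x,j},q_{y,j})\ge1\quad(\lambda(x)>\lambda(y)).$$
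With an extra variable for each minimum this is a linear program. By (i) its optimum satisfies $1\le\omega\le d\lceil\log m\rceil$.

We use standard randomized rounding with shared thresholds. Draw independent uniform $\theta_j\in[0,1]$, and put
$$K_x=\{j:\theta_j\le4q_{x,j}\ln m\}.$$
A given pair fails the condition of Definition 5 with probability at most $e^{-4\ln m}=m^{-4}$. The expected size of $K_x$ is at most $4\omega\ln m$. By the Chernoff bound, $|K_x|>24\omega\ln m$ has probability at most $2^{-24\ln m}\le m^{-16}$. So with probability at least $\frac12$ we obtain a separating system of width at most $24\omega\ln m$. We check this, and repeat if necessary. □

**Theorem 3** *Let $\mathcal D$ be a monotone dataset with $m$ examples and $k$ classes, and let $d$ be the least depth of a consistent monotone tree. In expected polynomial time one can construct a description of a consistent monotone tree of depth*
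$$O(d^4\log^8m\,\log k).$$
*From this description, the test or class at any node can be computed in polynomial time.*

**Proof:** If all examples have the same class, one leaf suffices. Otherwise Lemma 8 gives a separating system of width $w=O(d\log^2m)$. For $c=1,\dots,k-1$ put
$$\mathcal A_c=\big\{\{j\in K_x:z_j(x)=1\}:x\in D,\ \lambda(x)\ge c\big\},$$
and define, with the same $w$ for all $c$,
$$\hat\lambda(x)=\sum_{c=1}^{k-1}g_{\mathcal A_c}(z(x)).$$
By Lemma 7(i), $\hat\lambda$ is monotone on $\mathcal X$.

Let $x\in D$. For $c\le\lambda(x)$, Lemma 7(ii) gives $g_{\mathcal A_c}(z(x))=1$. For $c>\lambda(x)$, the set $\{j\in K_x:z_j(x)=0\}$ meets every member of $\mathcal A_c$, so $g_{\mathcal A_c}(z(x))=0$. Hence $\hat\lambda$ extends $\lambda$.

The families $\mathcal A_c$ shrink as $c$ grows, so the functions $g_{\mathcal A_c}$ decrease. Binary search therefore finds $\hat\lambda(x)$ by evaluating at most $\lceil\log k\rceil$ of them. By Lemma 7(iii), each evaluation takes at most $w^4$ tests. Tests whose answers are already implied are skipped. □

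**Remark 4.1** For Boolean attributes no rounding of thresholds is needed, and $\log^8m$ becomes $\log^4m$. The proofs then also characterize the optimal depth up to a polynomial, independently of $m$ and $n$. If $w^*$ is the least width of a separating system, then
$$w^*\le d\le\lceil\log k\rceil\,(w^*)^4.$$

## 5 Conclusion and further remarks

Under standard assumptions, requiring a decision tree to be monotone takes learning from random examples beyond quasi-polynomial time. This happens already for targets that can otherwise be learned in polynomial time. For a given dataset, the least number of leaves cannot be approximated within any polynomial. The least depth can be, up to logarithmic factors.

Two questions remain open. We obtain a learning lower bound of the form $2^{N^\varepsilon}$ only under the projection games conjecture, and it would be good to remove this assumption. We also do not know whether a monotone tree for an explicit dataset can be found in time quasi-polynomial in the dataset and the optimum. Theorem 2 shows that, unless $\mathrm P=\mathrm{NP}$, polynomial time does not suffice.
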